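# Accelerated and Scale-Free Optimization for Poisson Likelihood Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The gradient of the Poisson log-likelihood is not Lipschitz continuous, so the standard guarantees for accelerated methods do not apply to it. He, Harchaoui, Wang and Song obtained an $O(1/T)$ rate for penalized Poisson models, with a constant that depends on the data matrix. For linear penalties, the best matrix-independent rate known to us is that of the EM algorithm, $C\log n/T$. Here $C$ is the total count, $n$ is the dimension and $T$ is the number of passes over the data.

We give a method whose expected error, after a logarithmic warm-up, is $O(C/T^2)$ for every separable convex penalty. The hidden constant is absolute. Unpenalized and $\ell_1$-penalized models are thereby solved to accuracy $\epsilon C$ in $O(\mathrm{nnz}(A)(\epsilon^{-1/2}+\log n))$ arithmetic operations. For an arbitrary convex penalty, a deterministic version has error $O\big(\frac CT\log(1+\frac dT)\big)$, where $d$ bounds the number of nonzeros in a row. The rate $C/T^2$ is optimal among zero-respecting methods that sample coordinates uniformly.

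## 1 Introduction

Estimating a nonnegative parameter from Poisson counts with linear means leads to the convex program

$$
\min_{x\in\mathbb R^n_+} f(x):=s^Tx-\sum_{i=1}^m c_i\log(a_i^Tx)+h(x). \tag{1}
$$

The matrix $A=[a_1^T;\dots;a_m^T]$ and the vector $s$ are nonnegative, the weights $c_i$ are positive, and $h$ is a convex penalty. We write $C=\sum_i c_i$, and $\mathrm{nnz}(A)$ for the number of nonzero entries of $A$. Three examples will guide us.

- *Emission tomography.* The weights are photon counts and $A$ describes the scanner [24].
- *Network estimation.* Fitting a multivariate Hawkes process with an $\ell_1$ penalty gives one row per event, with $c_i=1$ [17].
- *Mixture weights and log-optimal portfolios.* Maximizing $\sum_i c_i\log(a_i^Tx)$ over the simplex, with $C=1$, is equivalent to (1) with $s=\mathbf 1$ and $h=0$ [8].

The curvature of the $i$-th term is $c_i/(a_i^Tx)^2$. It is unbounded on the domain, and its value at the solution is unknown in advance. We ask whether (1) can be accelerated without paying for this in the constant.

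**Related work.** He, Harchaoui, Wang and Song [17] apply Composite Mirror Prox to a saddle point form of (1). For homogeneous $h$, their main result [17, Theorem 4.1] is

$$
f(x_T)-f_*=O\Big(\|A\|_{x\to2}\sqrt{\Theta[X_0]\,\Theta[Y_0]}\,\big/\,T\Big), \tag{2}
$$

where $\Theta[X_0]$ and $\Theta[Y_0]$ are the Bregman radii of sets containing the primal and dual solutions. For their randomized block variant they bound a saddle point gap, and they leave open a bound on the expected objective error.

Relative smoothness [3, 21] gives another $O(1/T)$ method. Accelerated Bregman methods [14, 16] improve on it under a triangle scaling condition, which the Burg entropy used for (1) does not satisfy uniformly. Relative smoothness alone does not permit acceleration [11], even for the Shannon entropy [1].

For linear $h$, the EM algorithm [8, 24] has error at most $C\log n/T$; see [18] and the recent account of Chu and Li [7]. Modrzyk, Bretin and Maxim [22] extend the $O(1/T)$ rate to regularized multiplicative updates. Faster rates are known with instance-dependent constants. One route is to continue the logarithm quadratically below a lower bound on $a_i^Tx_*$, as in [15]; see also [6] for linear rates.

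Two other families are not comparable with ours. Stochastic dual averaging [25] takes time $\tilde O(n^2/\epsilon^2)$, independently of $m$. Interior point methods depend logarithmically on $\epsilon$ but solve linear systems.

The closest result in spirit is that of Diakonikolas, Li, Padmanabhan and Song [10]. They accelerate nonnegative *least squares* with nonnegative data, with no dependence on matrix constants. The idea that nonnegativity and coordinate steps together remove such constants comes from that paper and from the packing solver of Allen-Zhu and Orecchia [2]. In least squares, however, the curvature is fixed and known.

| Algorithm | Penalty | Error after $T$ passes | Constant |
|---|---|---|---|
| Composite Mirror Prox [17] | homogeneous | $O(M/T)$ | $M$ as in (2) |
| Bregman proximal gradient [3, 21] | convex | $O(CD/T)$ | $D$ a Burg distance to $x_*$ |
| EM [7, 18] | linear | $O(C\log n/T)$ | absolute |
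| **This paper, randomized** | separable convex | $O(C/T^2)$ | absolute |
| **This paper, deterministic** | convex | $O(C\log(1+d/T)/T)$ | absolute |

*Table 1: Guarantees for (1). The last two rows hold after the warm-up in Theorem 4.1. The methods use different proximal steps; see Remark 2.*

**Main contributions.** We prove the last two rows of Table 1 as cases of a single block theorem (Theorem 4.1). It bounds the expected objective error, which is the kind of guarantee left open for randomized methods in [17]. For $\ell_1$ penalties we implement every step exactly in linear time. This lowers the cost of accuracy $\epsilon C$ from EM's $O(\mathrm{nnz}(A)\,\epsilon^{-1}\log n)$ to $O(\mathrm{nnz}(A)(\epsilon^{-1/2}+\log n))$ (Theorem 5.1).

The inner iteration is the accelerated block scheme of Fercoq and Richtárik [13], which builds on [23, 26]. We restart it at an average of its iterates, as in [12]. Two ingredients are new, to our knowledge:

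- a distance generating function, rebuilt from the data at each restart, that is quadratic near zero but grows only linearly;
- a potential showing that each run of the inner iteration corrects the curvature estimate used by the next.

## 2 Penalized Poisson Regression and an Augmented Error Measure

**Problem statement.** Write $f=\ell+\Psi$, where

$$
\ell(x)=-\sum_{i=1}^m c_i\log(a_i^Tx),\qquad \Psi(x)=s^Tx+h(x)\ \text{ on }\mathbb R^n_+,
$$

and $\Psi=+\infty$ outside $\mathbb R^n_+$. Call $x$ *feasible* if $\Psi(x)<\infty$ and $Ax>0$. Inequalities between vectors are coordinatewise.

**Assumptions.** We use the following throughout.

1. A feasible point exists, and $\Psi$ is closed and convex with bounded sublevel sets.
2. The coordinates are partitioned into blocks $J_1,\dots,J_b$, and $\Psi(x)=\sum_k\Psi_k(x_{J_k})$.

The first assumption corresponds to the compactness of $\{x\ge0:s^Tx+h(x)\le C\}$ used in [17]. It implies that $\Psi$ grows at least linearly, so $f$ has a minimizer. We fix one, $x_*$, and put $f_*=f(x_*)$. The second assumption always holds with $b=1$.

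Homogeneity of $h$ is not required, and $h$ may include constraints. In particular, background intensities can be modeled by a coordinate fixed at $1$.

The matrix enters the rate only through

$$
d:=\max_{i,k}\ \#\{j\in J_k: a_{ij}>0\}.
$$

For separable $h$ we can take $b=n$, and then $d=1$ for every $A$.

**Augmented error.** For feasible $x$ define

$$
r_i(x)=\frac{a_i^Tx_*}{a_i^Tx},\qquad H(x)=\sum_i c_i\,(r_i(x)-3)_+,\qquad \Phi(x)=f(x)-f_*+\tfrac18H(x). \tag{3}
$$

If $r_i(x)$ is large, then the curvature of row $i$ at $x$ greatly overestimates its curvature at $x_*$. The objective charges only $\log r_i(x)$ for this, whereas $H$ charges linearly. The algorithm never evaluates $\Phi$.

## 3 Preliminaries: An Anchored Proximal Setup

**A scalar kernel.** Define $\kappa$ on $\mathbb R_+$ by $\kappa(0)=\kappa'(0)=0$ and $\kappa''(t)=\min\{d,\,1/t,\,1/t^2\}$. With $\Lambda:=2+\log d$, this gives

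$$
\kappa'(t)=\begin{cases}dt,&0\le t\le 1/d,\\ 1+\log(dt),&1/d\le t\le1,\\ \Lambda-1/t,&t\ge1.\end{cases} \tag{4}
$$

Thus $\kappa$ has, in turn, the curvature of a quadratic, of the Shannon entropy and of the Burg entropy. We extend it by $dt^2/2$ for $t<0$.

**Anchored distance.** Given a feasible *anchor* $\bar x$ and an integer $N$, put

$$
\tau=\frac1N,\qquad \beta_{ij}=\frac{3\tau a_{ij}}{a_i^T\bar x},\qquad \psi_j(t)=\sum_i c_i\,\kappa(\beta_{ij}t),\qquad \psi(z)=\sum_j\psi_j(z_j). \tag{5}
$$

Let $V(z',z)=\psi(z')-\psi(z)-\langle\nabla\psi(z),z'-z\rangle$. Separable majorants of the Poisson likelihood are classical [9]. This one is chosen so that the next two lemmas hold together. Both are proved in Appendix A.

**Lemma 3.1.** *Let $v\ge\bar x/3$, and let $z,z'\in\mathbb R^n_+$ agree outside one block. Then*

$$
\ell(v+\tau z')\le \ell(v+\tau z)+\tau\langle\nabla\ell(v+\tau z),z'-z\rangle+V(z',z).
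$$

For real $N>0$, define the decreasing function

$$
\eta(N):=\min\Big\{\frac{25d}{N^2},\ \frac{12}{N}\log\Big(1+\frac{9d}{N}\Big)\Big\}.
$$

**Lemma 3.2.** *Every feasible anchor satisfies*

$$
V(x_*,\bar x)\le 2C\eta(N)+\frac{3\Lambda}{N}H(\bar x).
$$

**Remark.** With a quadratic kernel, Lemma 3.2 would involve $\sum_i c_i r_i(\bar x)^2$. Because $\kappa$ grows linearly, only a first moment of the ratios appears, and the algorithm can control that moment.

## 4 Anchored Acceleration for Penalized Poisson Regression

We call $b$ block steps a *pass*, since in expectation they visit each column of $A$ once. Algorithm 1 makes $N$ passes. Its setup needs one further product $A\bar x$.

> **Algorithm 1: $\mathrm{Epoch}(\bar x,N)$**
>
> Set $\tau=1/N$, $K=bN$, $\theta=1/K$ and $x^0=w^0=z^0=\bar x$. Define $V$ by (5).
>
> **For** $t=0,\dots,K-1$:
>
> 1. Set $w^{t+1}=(1-\theta)w^t+\theta z^t$ and $y^t=(1-\tau)w^{t+1}+\tau z^t$.
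> 2. Draw $k_t$ uniformly from $\{1,\dots,b\}$.
> 3. Among the $z$ that agree with $z^t$ outside $J_{k_t}$, let $z^{t+1}$ minimize
> $$\tau\langle\nabla\ell(y^t),z\rangle+\tau\Psi(z)+V(z,z^t). \tag{6}$$
> 4. Set $x^{t+1}=(1-\tau)w^{t+1}+\tau z^{t+1}$.
>
> **Output** $x^+=\frac12\big(x^K+\frac1K\sum_{t=0}^{K-1}x^t\big)$.

Let $N_0=\lceil24\Lambda\rceil$, so that $N_0=48$ when $d=1$.

> **Algorithm 2: Anchored Acceleration**
>
> **Input:** a feasible $x_0$ and an integer $R\ge0$.
>
> Starting from $x_0$, apply $\mathrm{Epoch}(\cdot,N_0)$ $R$ times. Call the result $x^{[0]}$.
>
> **For** $q=1,2,\dots$: starting from $x^{[q-1]}$, apply $\mathrm{Epoch}(\cdot,2^qN_0)$ three times. Call the result $x^{[q]}$.
>
> **Output** $x_T$, the last $x^{[q]}$ completed within $T$ passes.

**Convergence analysis.** One epoch halves the augmented error, up to an additive term. The proof is in Appendix B.

**Proposition 4.1.** *Let $\bar x$ be feasible and $N\ge N_0$. Then Algorithm 1 is well defined, its output is feasible, and*

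$$
\mathbb E\,\Phi(x^+)\le\tfrac12\Phi(\bar x)+C\eta(N).
$$

Iterating gives the main result, proved in Appendix C.

**Theorem 4.1.** *Under the assumptions of Section 2, for every $T\ge\max\{1,2RN_0\}$,*

$$
\mathbb E f(x_T)-f_*\le 4C\,\eta(T/24)+2^{-R}\,\Phi(x_0)\Big(\frac{24N_0}{T}\Big)^3. \tag{7}
$$

*If moreover $2^R\ge100\,\Phi(x_0)/C$, then*

$$
\mathbb E f(x_T)-f_*\le 5C\,\eta(T/24)=O\Big(\frac CT\log\Big(1+\frac dT\Big)\Big), \tag{8}
$$

*with an absolute constant. For separable $h$ and $b=n$, the bound (8) is $O(C/T^2)$. For $b=1$, the algorithm is deterministic.*

The choice $R=0$ needs no knowledge of the solution, and the starting point then affects only an $O(1/T^3)$ term. For the homogeneous penalties of [17], a value of $R$ that gives (8) is explicit.

**Proposition 4.2.** *Let $h$ be finite and positively homogeneous on $\mathbb R^n_+$. Put*

$$
x_0=\frac Cn\sum_{j=1}^n\frac{e_j}{\Psi(e_j)},\qquad \gamma=\max_j\ \max\{x_j\Psi(e_j):\Psi(x)\le1\}.
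$$

*Then $x_0$ is feasible and $\Phi(x_0)\le Cn\gamma$. If $h$ is nondecreasing in each coordinate, then $\gamma=1$.*

Hence $R=\lceil\log_2(100n\gamma)\rceil$ suffices, and the warm-up takes $O(\log(2d)\log(2n\gamma))$ passes.

**Remark 1.** The constant in (2) is at least of order $C$ for the natural choices of $X_0$ and $Y_0$. Let $y_{*,i}=c_i/a_i^Tx_*$ be the dual solution. Suppose that $X_0$ contains $x_*$ and $x_*/2$, as the set proposed in [17] does, and that $Y_0$ contains the corresponding points $y_*$ and $2y_*$. Strong convexity gives $\Theta[X_0]\ge\|x_*\|_x^2/32$ and $\Theta[Y_0]\ge\|y_*\|_2^2/8$. Therefore

$$
\|A\|_{x\to2}\sqrt{\Theta[X_0]\Theta[Y_0]}\ \ge\ \tfrac1{16}\,y_*^TAx_*=\tfrac1{16}C.
$$

For $m\ge2$, scaling up one row of $A$ makes the left side arbitrarily large. Such a scaling shifts $f$ by a constant and leaves the iterates of Algorithm 2 unchanged.

**Remark 2.** Step (6) is a proximal step for $\psi$, which differs from the distance generating function in [17]. For separable $h$ it is a one-dimensional problem. For a nonseparable penalty, such as the nuclear norm, it need not have a closed form. In that case Theorem 4.1 counts gradients and exact solutions of (6), and we claim no bound on arithmetic cost.

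## 5 Randomized Coordinate Steps for Large-Scale Applications

Let $h$ be zero or a weighted $\ell_1$ norm. Then $\Psi(x)=\sigma^Tx$ on $\mathbb R^n_+$, with $\sigma>0$. A zero column of $A$ can be removed, since its variable vanishes at the optimum. We count arithmetic operations, comparisons, square roots and random index draws at unit cost.

**Theorem 5.1.** *Let $h$ be zero or a weighted $\ell_1$ norm, let $A$ have no zero column, and let $\epsilon\in(0,1]$. Run Algorithm 2 with $b=n$, the starting point of Proposition 4.2 and $R=\lceil\log_2(100n)\rceil$. It finds a point $x$ with $\mathbb Ef(x)-f_*\le\epsilon C$ in*

$$
O\big(\mathrm{nnz}(A)\,(\epsilon^{-1/2}+\log n)\big)
$$

*expected operations. The constant is absolute.*

The implementation is in Appendix D. By Markov's inequality, the best of $\lceil\log_2(1/\delta)\rceil$ independent runs has error at most $2\epsilon C$ with probability at least $1-\delta$.

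**Remark 3.** Theorem 5.1 covers the three examples of Section 1. In tomography $\epsilon$ is the error per photon, and in network estimation it is the error per event. For mixtures and portfolios, return $x/S$ with $S=\mathbf 1^Tx$. This point lies in the simplex, and $f(x)-f(x/S)=S-1-\log S\ge0$.

**Tightness.** Consider methods that, at each step, choose a feasible point and then receive the partial derivative of $f$ there in a fresh, uniformly random coordinate. Call such a method *zero-respecting* if its queries and output agree with $x_0$ in every coordinate for which it has not yet received a nonzero derivative. Its step sizes may depend on $A$ in any way. For $h=0$ and $b=n$, Algorithm 2 is of this kind.

**Proposition 5.1.** *For every integer $T\ge1$ there are an instance of (1) with $h=0$ and $n=2T$, and a feasible $x_0$ with $\Phi(x_0)\le C$, such that every zero-respecting method has expected error at least $C/(96T^2)$ after $T$ passes.*

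The proof, in Appendix E, adapts the classical chain construction of Nemirovski and Nesterov. It does not apply to algorithms outside this class.

## 6 Conclusion

Poisson likelihood models with separable penalties admit an $O(C/T^2)$ rate. After a logarithmic warm-up, its constant depends on neither the matrix nor the dimension. For nonseparable penalties, our bound $O(C\log(1+d/T)/T)$ is of order $dC/T^2$ once $T\ge d$. We do not know whether a full-gradient method can avoid the factor $d$. We have not optimized the numerical constants, and we report no experiments.

---

# Supplementary Material

**Outline.** Appendix A proves the two lemmas on the anchored distance. Appendix B analyzes one epoch, and Appendix C deduces the main theorem. Appendices D and E give the implementation and the lower bound. Beyond elementary convexity, the only external result used is that the median of $p$ numbers can be found in $O(p)$ operations [4].

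## A Properties of the Anchored Distance

For $t\ge0$ we have

$$
\kappa''(t)\ge\frac1{(1+t)(1/d+t)},\qquad 0\le\kappa'(t)\le\min\{dt,\ 2\log(1+dt),\ \Lambda\}. \tag{9}
$$

The first inequality holds because $(1+t)(1/d+t)\ge\max\{1/d,t,t^2\}$. The bounds $dt$ and $2\log(1+dt)$ follow by integrating $\kappa''\le d$ and $\kappa''\le\min\{d,1/t\}\le2d/(1+dt)$. The bound $\Lambda$ follows from (4).

Since $\kappa$ is convex and $\kappa(0)=0$, it is also superadditive: $\sum_j\kappa(t_j)\le\kappa(\sum_jt_j)$ whenever all $t_j\ge0$.

**Proof of Lemma 3.1.** Let $\delta=z'-z$, supported on a block $J$. Let $\zeta$ be a point of the segment $[z,z']$. Fix a row $i$, and put $S=\{j\in J:a_{ij}>0\}$ and $t_j=\beta_{ij}\zeta_j$. Since $v\ge\bar x/3$ and $\zeta\ge0$,

$$
a_i^T(v+\tau\zeta)\ge\frac{a_i^T\bar x}{3}\Big(1+\sum_{j\in S}t_j\Big).
$$

Also $\sum_{j\in S}(1/d+t_j)\le1+\sum_{j\in S}t_j$, because $|S|\le d$. The Cauchy–Schwarz inequality and (9) give

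$$
\frac{(\tau a_i^T\delta)^2}{(a_i^T(v+\tau\zeta))^2}
\le\frac{\big(\sum_{S}\beta_{ij}\delta_j\big)^2}{\big(1+\sum_St_j\big)^2}
\le\frac1{1+\sum_St_j}\sum_{j\in S}\frac{\beta_{ij}^2\delta_j^2}{1/d+t_j}
\le\sum_{j\in S}\beta_{ij}^2\delta_j^2\,\kappa''(t_j).
$$

Multiplying by $c_i$ and summing over $i$ yields

$$
\tau^2\,\delta^T\nabla^2\ell(v+\tau\zeta)\,\delta\le\delta^T\nabla^2\psi(\zeta)\,\delta.
$$

Taylor's formula with integral remainder along $[z,z']$ finishes the proof. ∎

**Proof of Lemma 3.2.** For $p,q\ge0$, nonnegativity of $\kappa$ and $\kappa'$ gives

$$
\kappa(p)-\kappa(q)-\kappa'(q)(p-q)\le\kappa(p)+q\kappa'(q).
$$

Fix $i$, and apply this with $p_j=\beta_{ij}x_{*,j}$ and $q_j=\beta_{ij}\bar x_j$. These satisfy $\sum_jp_j=3\tau r_i(\bar x)$ and $\sum_jq_j=3\tau$. By superadditivity of $\kappa$ and monotonicity of $\kappa'$,

$$
V(x_*,\bar x)\le\sum_ic_i\big[\kappa(3\tau r_i(\bar x))+3\tau\kappa'(3\tau)\big].
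$$

Since $0\le\kappa'\le\Lambda$, we have $\kappa(3\tau r)\le\kappa(9\tau)+3\tau\Lambda(r-3)_+$. Hence

$$
V(x_*,\bar x)\le C\big[\kappa(9\tau)+3\tau\kappa'(3\tau)\big]+3\tau\Lambda H(\bar x).
$$

By (9), the bracket is at most $(\frac{81}2+9)d\tau^2\le50d\tau^2$. It is also at most $12\tau\kappa'(9\tau)\le24\tau\log(1+9d\tau)$. It is therefore at most $2\eta(N)$. ∎

## B Analysis of One Epoch

We prove Proposition 4.1. Step 2 follows the argument of [13], with two changes. The quadratic distance is replaced by $V$. We also keep the remainder in the convexity inequality at $x_*$, as is done for instance in [19]. Step 4 uses that remainder to control $H$ at the next anchor.

**Step 1: the iterates stay above a fraction of the anchor.** Suppose that $z^0,\dots,z^t$ have been defined and lie in $\operatorname{dom}\Psi\subset\mathbb R^n_+$, where $t<K$. Then $w^{t+1}\ge(1-\theta)^{t+1}\bar x$. Since $K\ge N\ge48$,

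$$
(1-\tau)w^{t+1}\ge\Big(1-\frac1N\Big)\Big(1-\frac1K\Big)^K\bar x\ge\Big(\frac{47}{48}\Big)^{49}\bar x\ge\frac{\bar x}{3}.
$$

So $Ay^t>0$, and Lemma 3.1 applies with $v=(1-\tau)w^{t+1}$.

By that lemma, the objective (6) is at least $\ell(v+\tau z)+\tau\Psi(z)$ minus a constant. This tends to infinity with $\|z\|$, since $\Psi$ grows at least linearly and $\ell$ decreases at most logarithmically. The objective is lower semicontinuous, so a minimizer $z^{t+1}\in\operatorname{dom}\Psi$ exists.

By induction, the algorithm is well defined. The points $x^t$, $y^t$ and $x^+$ are convex combinations of $z^0,\dots,z^K$, and they dominate $\bar x/3$. They are therefore feasible.

**Step 2: one iteration.** Expanding the definitions gives

$$
y^t=(1-\theta)x^t+\theta z^t. \tag{10}
$$

Define scalars by the recursions used for $w^t$ and $x^t$:

$$
W^0=\Psi(\bar x),\qquad W^{t+1}=(1-\theta)W^t+\theta\Psi(z^t),\qquad P^t=(1-\tau)W^t+\tau\Psi(z^t).
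$$

Convexity gives $\Psi(w^t)\le W^t$ and $\Psi(x^t)\le P^t$. The expansion that proves (10) also gives

$$
P^{t+1}=(1-\theta)P^t+\theta\Psi(z^t)+\tau\big(\Psi(z^{t+1})-\Psi(z^t)\big). \tag{11}
$$

Put

$$
\Delta^t=\ell(x^t)+P^t-f_*,\qquad V^t=V(x_*,z^t),\qquad g=\nabla\ell(y^t).
$$

Then $\Delta^t\ge f(x^t)-f_*$, with equality at $t=0$. By Lemma 3.1,

$$
\ell(x^{t+1})\le\ell(y^t)+\tau\langle g,z^{t+1}-z^t\rangle+V(z^{t+1},z^t). \tag{12}
$$

Let $u$ equal $x_*$ on $J_{k_t}$ and $z^t$ elsewhere. Optimality of $z^{t+1}$ in (6) gives

$$
\begin{aligned}
\tau\langle g,z^{t+1}-u\rangle+\tau\Psi(z^{t+1})-\tau\Psi(u)
&\le\langle\nabla\psi(z^{t+1})-\nabla\psi(z^t),\,u-z^{t+1}\rangle\\
&=V(u,z^t)-V(u,z^{t+1})-V(z^{t+1},z^t).
\end{aligned} \tag{13}
$$

Since $\psi$ is separable, $V(u,z^t)-V(u,z^{t+1})=V^t-V^{t+1}$. Combining (11), (12) and (13),

$$
\begin{aligned}
\Delta^{t+1}+V^{t+1}\le{}& V^t+\ell(y^t)+(1-\theta)P^t+\theta\Psi(z^t)-f_*\\
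&+\tau\big[\langle g,u-z^t\rangle+\Psi(u)-\Psi(z^t)\big].
\end{aligned}
$$

Let $\mathbb E_t$ denote expectation over $k_t$, given the earlier draws. On the right side only $u$ depends on $k_t$. Block separability of $\Psi$ and the identity $\tau/b=\theta$ give

$$
\mathbb E_t[\Delta^{t+1}+V^{t+1}]\le V^t+\ell(y^t)+\theta\langle g,x_*-z^t\rangle+(1-\theta)P^t+\theta\Psi(x_*)-f_*.
$$

By (10), $\theta(x_*-z^t)=\theta(x_*-y^t)+(1-\theta)(x^t-y^t)$. At $x^t$ we use convexity, $\ell(y^t)+\langle g,x^t-y^t\rangle\le\ell(x^t)$. At $x_*$ we use the exact identity

$$
\ell(y^t)+\langle g,x_*-y^t\rangle=\ell(x_*)-D(y^t),\qquad D(y):=\sum_ic_i\,\phi(r_i(y)),
$$

where $\phi(r):=r-1-\log r\ge0$. We obtain

$$
\mathbb E_t[\Delta^{t+1}+V^{t+1}]\le(1-\theta)\Delta^t+V^t-\theta D(y^t). \tag{14}
$$

**Step 3: summation.** Take full expectations in (14), sum over $t<K$, and drop $V^K\ge0$:

$$
\mathbb E\Big[\Delta^K+\frac1K\sum_{t<K}\Delta^t+\frac1K\sum_{t<K}D(y^t)\Big]\le f(\bar x)-f_*+V(x_*,\bar x). \tag{15}
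$$

Convexity of $f$ gives

$$
2\big(f(x^+)-f_*\big)\le\Delta^K+\frac1K\sum_{t<K}\Delta^t. \tag{16}
$$

**Step 4: the next anchor.** All iterates are nonnegative, so

$$
\sum_{t<K}y^t=(1-\tau)\sum_{t=1}^Kw^t+\tau\sum_{t=0}^{K-1}z^t\le\sum_{t=0}^Kx^t\le2Kx^+.
$$

Since $a_i\ge0$ and the reciprocal is convex and decreasing, it follows that

$$
r_i(x^+)\le\frac2K\sum_{t<K}r_i(y^t).
$$

The tangent to $\phi$ at $r=2$ gives $\phi(r)\ge r/2-\log2\ge\frac12(r-\frac32)$. As $\phi\ge0$, we get $(r-\frac32)_+\le2\phi(r)$. Therefore

$$
(r_i(x^+)-3)_+\le\frac2K\sum_{t<K}\big(r_i(y^t)-\tfrac32\big)_+\le\frac4K\sum_{t<K}\phi(r_i(y^t)).
$$

Multiplying by $c_i/4$ and summing over $i$,

$$
\tfrac14H(x^+)\le\frac1K\sum_{t<K}D(y^t). \tag{17}
$$

**Step 5: conclusion.** By (15), (16) and (17),

$$
2\,\mathbb E\Phi(x^+)\le f(\bar x)-f_*+V(x_*,\bar x).
$$

Since $N\ge24\Lambda$, Lemma 3.2 bounds the right side by $\Phi(\bar x)+2C\eta(N)$. ∎

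## C Convergence of Anchored Acceleration

**Proof of Theorem 4.1.** Put $N_q=2^qN_0$. The inequality $\log(1+2t)\le2\log(1+t)$ shows that $\eta(N/2)\le4\eta(N)$. We claim that

$$
\mathbb E\Phi(x^{[q]})\le2^{-R}8^{-q}\,\Phi(x_0)+4C\eta(N_q). \tag{18}
$$

For $q=0$, apply Proposition 4.1 $R$ times and sum the geometric series. For $q\ge1$, three applications give

$$
\mathbb E\Phi(x^{[q]})\le\tfrac18\mathbb E\Phi(x^{[q-1]})+\tfrac74C\eta(N_q).
$$

Since $\frac18\cdot4\eta(N_{q-1})\le2\eta(N_q)$, the claim follows by induction.

The point $x^{[q]}$ is completed after $RN_0+6(N_q-N_0)$ passes. Let $x_T=x^{[q]}$. Because $x^{[q+1]}$ is not yet completed, $T<RN_0+12N_q$. Together with $T\ge2RN_0$, this gives $N_q>T/24$. Now (7) follows from (18), since $f-f_*\le\Phi$, $\eta$ is decreasing and $8^{-q}=(N_0/N_q)^3$.

For (8), we first show that $\eta(N_0)\ge1/100$. Since $2\le\Lambda\le2\sqrt d$, we have $N_0\le\frac{49}2\Lambda\le49\sqrt d$. Hence $25d/N_0^2\ge25/2401>1/100$. Also $\log(1+\sqrt d)\ge\log(2d^{1/4})\ge\Lambda/4$. By concavity of the logarithm,

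$$
\frac{12}{N_0}\log\Big(1+\frac{9d}{N_0}\Big)\ge\frac{24}{49\Lambda}\cdot\frac9{49}\log(1+\sqrt d)\ge\frac{54}{2401}>\frac1{100}.
$$

If $2^R\ge100\,\Phi(x_0)/C$, the first term of (18) is therefore at most $8^{-q}C\eta(N_0)\le C\eta(N_q)$. This proves the inequality in (8). Finally,

$$
\eta(T/24)\le\frac{288}{T}\log\Big(1+\frac{216d}{T}\Big)=O\Big(\frac1T\log\Big(1+\frac dT\Big)\Big).\qquad∎
$$

**Proof of Proposition 4.2.** The function $\Psi$ is positively homogeneous with bounded sublevel sets, so $\Psi(x)>0$ for $x\ne0$. Hence $x_0$ is well defined, positive and feasible, and $1\le\gamma<\infty$. Convexity and homogeneity give $\Psi(x_0)\le C$.

Differentiating $t\mapsto f(tx_*)$ at $t=1$ gives $\Psi(x_*)=C$, as observed in [17, Proposition 4.1]. So $x_{*,j}\le\gamma C/\Psi(e_j)$ for every $j$. That is, $x_*\le n\gamma x_0$, and thus $r_i(x_0)\le n\gamma$ for every $i$. It follows that

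$$
\Phi(x_0)\le C\log(n\gamma)+\tfrac18Cn\gamma\le Cn\gamma.
$$

If $h$ is nondecreasing, then $x_j\Psi(e_j)=\Psi(x_je_j)\le\Psi(x)$, so $\gamma=1$. ∎

## D Linear-Time Implementation

**Proof of Theorem 5.1.** Here $d=\gamma=1$. By Theorem 4.1 and Proposition 4.2, $O(\epsilon^{-1/2}+\log n)$ passes suffice. Let $m_j\ge1$ be the number of nonzeros in column $j$. We show that a step on coordinate $j$ costs $O(m_j)$, and that an epoch has overhead $O(\mathrm{nnz}(A))$. A pass then costs $O(\mathrm{nnz}(A))$ in expectation, which proves the theorem.

*Partial derivatives.* We store the iterates implicitly, as in [13, 20]. Let $\rho_t=(1-\theta)^t$, and define

$$
p^0=0,\qquad p^{t+1}=p^t-\frac{z^{t+1}-z^t}{\rho_{t+1}}.
$$

By induction, $w^t=z^t+\rho_tp^t$ and $y^t=z^t+(1-\tau)\rho_{t+1}p^t$. A step changes only coordinate $j$ of $z^t$ and $p^t$, so $Az^t$ and $Ap^t$ can be updated in $O(m_j)$ operations. Each $a_i^Ty^t$ is then available in $O(1)$ operations. Hence $\nabla_j\ell(y^t)=-\sum_ic_ia_{ij}/a_i^Ty^t$ costs $O(m_j)$.

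*The proximal step.* Put $\xi=\psi_j'(z_j^t)-\tau(\nabla_j\ell(y^t)+\sigma_j)$. The function $\psi_j'$ is continuous and strictly increasing, and it vanishes at $0$. If $\xi\le0$, then $z_j^{t+1}=0$. Otherwise $z_j^{t+1}$ is the unique root of $\psi_j'(\zeta)=\xi$, which exists because (6) has a minimizer. By (4) with $d=1$,

$$
\psi_j'(\zeta)=\zeta\sum_{i:\,\beta_{ij}\zeta\le1}c_i\beta_{ij}^2+2\sum_{i:\,\beta_{ij}\zeta>1}c_i\beta_{ij}-\frac1\zeta\sum_{i:\,\beta_{ij}\zeta>1}c_i. \tag{19}
$$

We locate the root among the $m_j$ breakpoints $1/\beta_{ij}$ by median search, as in [5]. Maintain an interval containing the root, initially $[0,\infty)$. A row whose breakpoint is not in the interior of this interval contributes the same expression to (19) throughout it. Such rows are absorbed into three running sums.

Evaluate (19) at the median of the remaining breakpoints, and shrink the interval accordingly. This takes time linear in their number and removes at least half of them. The total cost is therefore $O(m_j)$. When no breakpoint remains, multiplying $\psi_j'(\zeta)=\xi$ by $\zeta$ gives an equation of degree at most two, which we solve directly.

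*The output.* Let $\bar z=\frac1K\sum_{t<K}z^t$. Summing $w^{t+1}-w^t=\theta(z^t-w^t)$ gives $w^K+\frac1K\sum_{t<K}w^t=\bar x+\bar z$. Hence

$$
x^+=\tfrac12\big((1-\tau)\bar x+\tau z^K+\bar z\big),\qquad \bar z=\bar x+\sum_{t<K}\frac{K-1-t}{K}\,(z^{t+1}-z^t).
$$

The last sum is accumulated in $O(1)$ operations per step. Forming $A\bar x$, the nonzero $\beta_{ij}$ and $x^+$ costs $O(\mathrm{nnz}(A))$ per epoch. ∎

## E Lower Bound for Uniform Coordinate Sampling

**Proof of Proposition 5.1.** Let $m=n=2T$, and set

$$
a_1^Tx=x_1,\qquad a_i^Tx=x_{i-1}+x_i\quad(i\ge2),\qquad c_i=2,\qquad s=A^T\mathbf 1,\qquad x_0=\mathbf 1.
$$

Then $C=2n$. The point $x_*=(2,0,2,0,\dots)$ satisfies $Ax_*=2\cdot\mathbf 1$. With $\phi(r)=r-1-\log r$,

$$
f(x)-f_*=2\sum_i\phi(a_i^Tx/2).
$$

In particular $H(x_0)=0$ and $\Phi(x_0)=2\phi(1/2)\le C$.

Suppose that $x_j=1$ for all $j>p$. Then $a_i^Tx=2$ for $i\ge p+2$, so $\nabla_jf(x)=0$ for $j\ge p+2$. Let $p$ be the largest coordinate for which a nonzero derivative has been received, with $p=0$ initially. A step can increase $p$ only by one, and only if coordinate $p+1$ is drawn. After $Tn$ steps we therefore have $\mathbb Ep\le T=n/2$. By Markov's inequality, with probability at least $1/2$ we have $p<n$, and the output then has $x_n=1$.

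On this event, put $t_i=a_i^Tx/2-1$. The alternating sum telescopes:

$$
\sum_i(-1)^{n-i}t_i=\tfrac12(x_n-x_{*,n})=\tfrac12.
$$

Hence $\sum_i|t_i|\ge\frac12$. We have $\phi(1+t)\ge\phi(1+|t|)$ for $t>-1$, and $\phi$ is convex and increasing on $[1,\infty)$. Also $\phi(1+t)\ge t^2/3$ for $0\le t\le\frac12$. Jensen's inequality gives

$$
f(x)-f_*\ge2n\,\phi\Big(1+\frac1{2n}\Big)\ge\frac{C}{12n^2}.
$$

The expected error is therefore at least $C/(24n^2)=C/(96T^2)$. ∎
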